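# Local Support Vector Machines: Minimax Rates at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local support vector machine (LSVM) labels a test point by solving a kernel-weighted convex problem around it. Ganti and Gray suggested that this fits the decision boundary as local polynomial regression fits a regression function. We prove a sharp form of their suggestion. Let the data lie on an $m$-dimensional manifold, with labels $\operatorname{sgn}(g(x)+\tau\xi)$, where $g$ has smoothness $\gamma\ge2$ and $\xi$ is noise. For logistic noise we find the minimax error at every $\gamma$ and every $\tau\in[0,1]$. It has three regimes. The LSVM problem with the logistic loss attains all three, without logarithmic factors and with constants independent of the ambient dimension. The hinge loss needs no knowledge of the noise law. It attains the same rate for every $\gamma$ at low noise, and at every noise level for $\gamma=2$, the case of local linear SVMs. For $m\ge3$, local linear SVMs have a better rate than every nearest neighbour or kernel rule exactly when $\tau\ll n^{-1/(m+2)}$.

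## 1 Introduction

We study binary classification from $n$ i.i.d. pairs $(x_i,y_i)\in\mathcal X\times\{-1,1\}$, with $\mathcal X\subset\mathbb R^d$. A local learning rule [2] waits for the test point $x_0$ and fits a model to the data near it. The k-nearest neighbour (kNN) rule fits a constant, by voting. LSVMs [3, 4] fit a large margin classifier.

Ganti and Gray [1] wrote LSVMs in terms of a smoothing kernel and a Mercer kernel, and proved a pointwise consistency theorem for local linear SVMs (LLSVMs). They interpreted richer Mercer kernels as higher order approximations of the boundary. They also asked whether the intrinsic dimension could replace $d$. Consistency does not distinguish an LSVM from a vote, so the question behind their paper remained: what does the local margin buy, and when?

The answer depends on the thickness $\tau$ of the layer around the boundary in which the classes mix. Put
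$$\varepsilon_n=\max\Big\{n^{-\frac{\gamma}{\gamma+m-1}},\ \ (\tau/n)^{\frac{\gamma}{2\gamma+m-1}},\ \ (\tau^2/n)^{\frac{\gamma}{2\gamma+m}}\Big\}.\tag{1}$$
Our contributions are as follows.

- Theorem 1 (Section 3) shows that an LSVM locates the boundary to within $O(\varepsilon_n)$, with a stretched exponential tail bound at each test point. The Mercer kernel can be a standard polynomial kernel or a Gaussian kernel of fixed width. The logistic loss covers all $(\gamma,\tau)$. The hinge loss covers all $\gamma$ at low noise, and all $\tau$ at $\gamma=2$.
- Theorem 11 (Section 4) shows that no classifier does better. So (1) is the minimax rate, uniformly in $\tau$.
- Theorem 12 (Section 4) shows that no rule based only on labels and distances to $x_0$ can beat $n^{-2/(m+2)}$, even for an infinitely smooth, noiseless boundary.

## 2 Formulation

Let $\phi$ be the feature map of a Mercer kernel, with values in a Hilbert space $\mathcal H$, and write $w(x)=\langle w,\phi(x)\rangle$. Following [1, equation (2)], the LSVM at $x_0$ solves
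$$\hat w=\arg\min_{w\in\mathcal H}\ \frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^nL(y_iw(x_i))\,K(x_i,x_0,\sigma)\tag{2}$$
and predicts $\operatorname{sgn}\hat w(x_0)$. LLSVMs have $\phi(x)=(x,1)$.

We use the Gaussian smoothing kernel $K=\exp(-|x-x_0|^2/\sigma^2)$. Normalizing it would only rescale $\lambda$. The formulation of [1] allows a general convex Lipschitz loss. We consider the hinge loss $(1-t)_+$ and the logistic loss $\log(1+e^{-t})$. Both are nonincreasing and satisfy
$$L(1/2)\ge\tfrac13,\qquad |L'(t)|\le\min(1,e^{1-t}),\qquad L(t)\le(1+|t|)\min(1,e^{1-t}).\tag{3}$$

**Related Work.** Hable [5] proved universal consistency for localized kernel methods. The closest rates are those of Blaschzyk and Steinwart [6] for SVMs on the cells of a partition. For noiseless data with a density bounded above and below, their bound is essentially $n^{-1/d}$, however smooth the boundary is. Hamm and Steinwart [7] obtain rates for global SVMs in terms of intrinsic dimension, also without using boundary smoothness.

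The two ends of (1) are classical. The rate at $\tau=0$ is that of set estimation [8, 9]. The rate at $\tau=1$ is that of plug-in rules [10] and local likelihood [11]. Our middle regime is a nonparametric counterpart of the moderate temperature regime for halfspaces, studied by Hsu and Mazumdar [12] and by Kuchelmeister and van de Geer [13]. Scaling arguments and experiments for global SVMs at zero or small noise appear in [14, 15]. Samworth [16] determines the best weighted kNN rule when the regression function is smooth. To our knowledge, neither the rate (1) across noise levels nor the optimality of (2) for smooth boundaries has been published.

**Notation.** The marginal of $x$ is $\mu$. A $C^\gamma$ norm bounds the derivatives up to order $k=\lceil\gamma\rceil-1$, and the $(\gamma-k)$-Hölder constant of the $k$-th derivative, all in operator norm. Positive constants $C,c,\theta$ may change from line to line. They depend only on $m$, $\gamma$ and the constants $B,\alpha$ below, and never on $n,d,\tau$ or $x_0$.

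## 3 Pointwise Rates of LSVMs

Fix $m\ge2$, $\gamma\ge2$, $B\ge1$ and $\tau\in[0,1]$.

- **A0.** $\mathcal X$ is a compact $m$-dimensional manifold in the ball of radius $B$. Each $z\in\mathcal X$ has a $B$-bi-Lipschitz chart $\Psi_z:[-1/B,1/B]^m\to\mathcal X$ of $C^\gamma$ norm at most $B$, with $\Psi_z(0)=z$. Its image contains all points of $\mathcal X$ within $B^{-2}$ of $z$. In this chart $\mu$ has a density $p_z$ with values in $[1/B,B]$.
- **A1.** The function $g:\mathcal X\to[-B,B]$ is $B$-Lipschitz and has $C^\gamma$ norm at most $B$ in each chart. The boundary $\Gamma=\{g=0\}$ satisfies $\operatorname{dist}(x,\Gamma)\le B|g(x)|$. For $z\in\Gamma$ the chart has coordinates $(u,v)\in\mathbb R^{m-1}\times\mathbb R$ with $g(\Psi_z(u,v))=v$, and $\partial_v\Psi_z(0)$ is orthogonal to the range of $D_u\Psi_z(0)$.
- **A2.** The map $\phi$ has $C^\gamma$ norm at most $B$ on a ball containing $\mathcal X$, and $\|\phi\|\ge1/B$ there. For each $z\in\mathcal X$ there is $w_z$ with $\|w_z\|\le B$ and $|w_z(x)-g(x)|\le B|x-z|^\gamma$ on $\mathcal X$.
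- **A3.** $\mathbb P[yg(x)<0\mid x]\le\min(\frac12,Be^{-|g(x)|/\tau})$ off $\Gamma$. For $\tau=0$ this means that there is no noise.

The last assumption is needed only for the hinge loss, and only when $\tau>\varepsilon_n$.

- **A4.** We have $y=\operatorname{sgn}(g(x)+\tau\xi)$, with $\xi$ symmetric and independent of $x$. Its distribution function $F$ satisfies $1-F(s)\le Be^{-s}$. Its density is at most $B$, and at least $1/B$ on $[-1/B,1/B]$. Each $p_z$ is $B$-Lipschitz. Finally, $\phi$ and $\mathcal X$ are $C^3$: we can write $\Psi_z=\Phi_z\circ T_z$, where $T_z$ is a $B$-bi-Lipschitz map into $\mathbb R^m$ of $C^2$ norm at most $B$, $\Phi_z$ has a convex domain, and $\Phi_z,\phi$ have $C^3$ norm at most $B$.

By the implicit function theorem, A0 and A1 hold for a closed $C^\gamma$ manifold, a density bounded above and below, and a $C^\gamma$ function $g$ whose zero set is nonempty and free of critical points.

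Assumption A2 then holds for the kernels $(1+\langle x,x'\rangle)^k$ with $k\ge\lceil\gamma\rceil-1$, and for $e^{-|x-x'|^2/2}$, after enlarging $B$ independently of $d$. To see this, let $\pi$ be the projection on the tangent space at $z$. Then $\pi(x-z)$ is a $C^\gamma$ coordinate system near $z$. For the polynomial kernel, let $w_z$ be the Taylor polynomial of $g$ in these coordinates. For the Gaussian kernel, take the Taylor polynomial of $ge^{|x-z|^2/2}$ and multiply it by $e^{-|x-z|^2/2}$. These polynomials involve only $m$ orthonormal coordinates, so by rotation invariance the norm of $w_z$ does not depend on $d$.

**Theorem 1.** *Assume A0–A3. Let $\sigma=\varepsilon_n^{1/\gamma}$ and $\lambda=\max(\tau,\varepsilon_n)^2/n$. Suppose that one of the following holds.*

*(a) $L$ is either loss, and $\tau\le\varepsilon_n$.*

*(b) $L$ is the logistic loss, and $\mathbb P[y=1\mid x]=1/(1+e^{-g(x)/\tau})$.*

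*(c) $L$ is the hinge loss, A4 holds, and $\tau\le\sigma^{\gamma-1+\alpha}$ for a fixed $\alpha\in(0,\frac12]$.*

*(d) $L$ is the hinge loss, A4 holds, and $\gamma=2$. In this case take $\lambda=2B^2$ instead when $\tau>\kappa_0\sigma$, where $\kappa_0$ is a small constant.*

*Then for every $x_0\in\mathcal X$,*
$$\mathbb P\big[\hat w(x_0)g(x_0)\le0\big]\le C\exp\big(-(|g(x_0)|/\varepsilon_n)^\theta\big).\tag{4}$$
*Consequently the LSVM disagrees with the Bayes classifier $\operatorname{sgn}g$ on a set of expected mass at most $C\varepsilon_n$. Its expected excess 0-1 risk is at most $C\varepsilon_n^2/\max(\tau,\varepsilon_n)$.*

### 3.1 Discussion of Theorem 1

The three terms of (1) correspond to $\tau\le\varepsilon_n$, to $\varepsilon_n\le\tau\le\sigma$, and to $\tau\ge\sigma$. In the first regime the noise is too thin to matter, and neither the density nor the regression function needs to be continuous. In the second, only the points in the noisy layer are informative. In the third, the layer fills the window. Case (c) covers $\tau\le n^{-a}$ for any fixed $a>(\gamma-1)/(\gamma+m)$, and so reaches into the second regime for every $\gamma$.

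As an example, take $m=10$, a Lipschitz density and no noise. No voting rule beats $n^{-1/6}$, and LLSVMs achieve $n^{-2/11}$. With a Gaussian Mercer kernel, the hinge loss LSVM achieves $n^{-1/2}$ when $\gamma=9$, and its exponent tends to 1 as $\gamma$ grows.

### 3.2 Overview of Proof of Theorem 1

A small local risk does not force a correct label at the centre of the window. The fit could have the wrong sign on a tiny neighbourhood of $x_0$ that contains no data. We exclude this in three steps.

The first step (Lemmas 2 and 3) bounds the objective. It also shows that a function of moderate norm which changes sign across a thin layer cannot change sign again nearby. Here it matters that $\phi$ is not rescaled with the window.

The second step (Lemmas 4–6) treats points far from $\Gamma$. These see the boundary with a small weight, which acts like a larger $\lambda$.

The third step (Lemmas 7–9) treats points near $\Gamma$. Inside the noisy layer we compare $\hat w$ with a multiple of $g/\tau$, chosen so that the expected loss is almost stationary there. Lemma 10 handles the alternative value of $\lambda$ in case (d).

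Write $\varepsilon=\varepsilon_n=\sigma^\gamma$, and define
$$\rho=\max(\tau,\varepsilon),\quad\delta=\varepsilon/\rho,\quad\kappa=\sigma\rho/\varepsilon,\quad V=\sigma^{m-1}\min(\rho,\sigma),\quad\Lambda=nV.$$
Thus $\Lambda$ is the number of informative points in a window. By (1),
$$\Lambda\delta^2=n\min\{\sigma^{m-1}\varepsilon,\ \sigma^{m-1}\varepsilon^2/\tau,\ \sigma^m\varepsilon^2/\tau^2\}=1.\tag{5}$$
In particular $\Lambda\ge1$, $n\sigma^m\ge\max(\Lambda,1/\sigma)$ and $n\le\sigma^{-2\gamma-m}$. Outside case (c) we set $\alpha=\frac12$.

Put $g_0=g(x_0)$, $w_0=w_{x_0}$ and $\omega=|x-x_0|/\sigma$. Let $z$ be a nearest point of $\Gamma$ to $x_0$, and let $t=|x_0-z|$. We may assume that $\sigma$ is small, since otherwise (4) is trivial. The abbreviation *w.h.p.* means with probability at least $1-C\exp(-\sigma^{-\theta})$. As $|g_0|/\varepsilon\le B\sigma^{-\gamma}$, a prediction that is correct w.h.p. satisfies (4).

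Until Lemma 10, $\hat w$ minimizes
$$J(w)=\tfrac12\rho^2\|w\|^2+\textstyle\sum_iK_iL(y_iw(x_i)),\qquad K_i=K(x_i,x_0,\sigma).$$

We use three consequences of the assumptions. First, any $w\in\mathcal H$ has $C^\gamma$ norm at most $C\|w\|$ in any chart. Second, $x_0-z$ is orthogonal to $\Gamma$, so for small $t$ we have $x_0=\Psi_z(u_0,g_0)$ with $|u_0|\le Ct^2$. Third, balls of radius $r\le1$ centred in $\mathcal X$ have mass of order $r^m$. Hence $C$ charts centred on $\Gamma$ cover a fixed neighbourhood of $\Gamma$, and
$$\mu\{|x-x_0|\le r,\ |g-v|\le s\}\le Cr^{m-1}\min(r,s)\qquad(r,s>0,\ |v|\le c).\tag{6}$$

For a constant $q\ge1$, taken as large as needed, define
$$M=\min\{1,\exp(q(1+\omega)^q-yg/(q\rho))\},\qquad Z=e^{-\omega^2}(1+\omega+|g|/\rho)^qM.$$

**Lemma 2.** *Let $U(x,y)$ take values in a Hilbert space, with $\|U\|\le Z$. Let the functions $\ell_{x,y}$ be 1-Lipschitz and vanish at 0. Put*
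$$T=\sup_{\|h\|\le r}\Big|\sum_i\big(\ell_{x_i,y_i}(\langle h,U_i\rangle)-\mathbb E\,\ell_{x,y}(\langle h,U\rangle)\big)\Big|.$$
*Then $\mathbb P[T\ge rs\sqrt\Lambda]\le C\exp(-s^\theta)$ for all $s>0$. Also $\mathbb EZ\le CV$, and $\sum_iZ_i\le C\Lambda+s\sqrt\Lambda$ outside an event of probability $C\exp(-s^\theta)$.*

*Proof.* By (6), the set where $i\le\omega<i+1$ and $l\le|g|/\rho<l+1$ has mass at most $C(i+1)^m(l+1)V$. On this set, A3 gives
$$\mathbb E[M\mid x]\le\min(1,e^{q(i+2)^q-l/q})+Be^{-l}.$$
Summing over $l$ and then over $i$ gives $\mathbb EZ^j\le(Cj)^{Cj}V$ for all $j\ge1$. Expand $(\sum_iZ_i^2)^k$ according to which indices coincide. There are at most $k^k$ patterns and $\Lambda\ge1$, so the expectation is at most $(Ck)^{Ck}\Lambda^k$.

Let $\iota_i$ be independent random signs. Symmetrization, contraction and the Khintchine–Kahane inequality [17, Lemma 6.3, Theorems 4.12 and 4.7] give
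$$\|T\|_{L^{2k}}\le4r\big\|\textstyle\sum_i\iota_iU_i\big\|_{L^{2k}}\le Cr\sqrt k\,\big\|\sum_iZ_i^2\big\|_{L^k}^{1/2}\le r(Ck)^C\sqrt\Lambda.$$
Apply Markov's inequality with $k$ a small power of $s$. The last claim is the case $U=Z$, with $\ell$ the identity. ∎

By A2, $|w_0-g|\le B\varepsilon\omega^\gamma$. So (3) gives
$$J(\hat w)\le J(w_0/\rho)\le C+C\sum_i\frac{Z_i}{1+\omega_i+|g(x_i)|/\rho}.\tag{7}$$
Hence for $s\ge1$, with probability at least $1-C\exp(-s^\theta)$,
$$J(\hat w)\le C\Lambda s\qquad\text{and}\qquad\|\hat w\|\le C\sqrt s/\varepsilon.\tag{8}$$

Call a sample point *clean* if $y_i=\operatorname{sgn}g(x_i)$, and *good* if in addition $y_i\hat w(x_i)\ge\frac12$. We use the following *counting argument* several times. In a set where $K\ge k_0$, at most $3J(\hat w)/k_0$ clean points fail to be good. By A3 and Chernoff's bound, a fixed set of mass $p$ contains at least $np/4$ clean points, except with probability $e^{-np/16}$. If the second count exceeds the first, the set contains a good point.

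**Lemma 3.** *There are constants $c$ and $N$ for which the following hold.*

*(i) Suppose $\|\hat w\|\ell^2\le c$. In the chart at $x_0$, suppose that $g$ has constant sign on $[-\ell,\ell]^m$, and that each orthant of this cube contains a good point. Then $\hat w(x_0)g_0>0$.*

*(ii) Suppose $\ell\le r\le c$, $10\eta\le r$, $\|\hat w\|\ell^\gamma\le c$ and $\|\hat w\|r\eta\le c$. In the chart at $z$, split $Q_0=[-\ell,\ell]^{m-1}$ into $N^{m-1}$ equal cubes $Q$. Suppose that each of the cells*
$$Q\times[\eta,2\eta],\qquad Q\times[-2\eta,-\eta],\qquad Q_0\times[10\eta,20\eta]$$
*contains a good point. Then $v\,\hat w(u,v)>0$ whenever $u\in Q_0$ and $10\eta\le|v|\le r$.*

*Proof.* (i) The origin lies in the convex hull of points taken one from each orthant. On the cube, $\hat w$ is within $C\|\hat w\|\ell^2$ of an affine function. So $\operatorname{sgn}(g_0)\hat w(x_0)\ge\frac12-C\|\hat w\|\ell^2>0$.

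(ii) Let $b=\partial_v\hat w(0,0)$, and let $P$ be the Taylor polynomial of $\hat w(\cdot,0)$ of degree $\lceil\gamma\rceil-1$. For $u\in Q_0$ and $|v|\le2r$,
$$|\hat w(u,v)-P(u)-bv|\le C\|\hat w\|(\ell^\gamma+r|v|)\le\tfrac1{40}(1+|v|/\eta).$$
Let $A=\max_{Q_0}|P|$. By equivalence of norms on polynomials, $P$ oscillates by at most $A/2$ on each $Q$ once $N$ is large. Choose a $Q$ on which $|P|$ attains $A$. If $P$ attains $-A$ there, use the good point above $Q$. Otherwise use the one below. In either case
$$\tfrac12\le-A/2+2|b|\eta+\tfrac3{40}.$$
So $|b|\eta\ge\frac18$ and $A\le4|b|\eta$. For $10\eta\le|v|\le2r$ it follows that $|\hat w(u,v)-bv|\le0.8|bv|$, so $\hat w$ has the sign of $bv$. The last cell forces $b>0$. ∎

For the logistic loss we need a better bound on the norm than (8). Its proof uses the likelihood ratio argument familiar from [18].

**Lemma 4.** *In case (b), if $\kappa>\sigma^{1/2}$, then $\|\hat w\|\le\sigma^{-1/4}/\tau$ w.h.p.*

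*Proof.* Here $\rho=\tau$ and $\delta<\sigma^{1/2}$. Put $s=\sigma^{-1/(4m+4\gamma)}$, $R=s^{m+1}/\tau$ and $f^\circ=g/\tau$. Let $\mathcal L(f)=\sum_{\omega_i\le s}K_iL(y_if(x_i))$. For $\|w\|\le R$, the omitted points contribute at most 1 to $J(w)$.

Cover $\{\omega\le s\}$ by $Cs^{2m}$ disjoint cubes of side $\sigma/s$ in the chart at $x_0$. Write $w=P_w+r_w$, where $P_w$ is the piecewise Taylor polynomial of $w$. The remainder is linear in $w$, and $|r_w|\le C\varepsilon\|w\|/s^2\le1$. By convexity,
$$\mathcal L(w)\ge2\mathcal L\big((f^\circ+P_w)/2\big)-\mathcal L(f^\circ-r_w).$$

For a fixed $f$, the variable $\exp(\mathcal L(f^\circ)-\mathcal L(f))$ is a product of likelihood ratios raised to powers in $[0,1]$. So its expectation is at most 1. The functions $P_w$ with $\|w\|\le R$ have a $1/n$-net in the sup norm of size $\exp(Cs^{2m}\log n)$. By Markov's inequality and a union bound, w.h.p.
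$$\mathcal L\big((f^\circ+P_w)/2\big)\ge\mathcal L(f^\circ)-Cs^{2m+1}\qquad\text{for all }\|w\|\le R.$$

Next expand $\mathcal L$ to second order at $f^\circ$. The linear term is centred, and $K|L'|$ and $KL''$ are at most $CZ$ within distance 1 of $yf^\circ$. Lemma 2 and the identity $\varepsilon\sqrt\Lambda=\tau$ give, w.h.p.,
$$\mathcal L(f^\circ-r_w)\le\mathcal L(f^\circ)+C\tau\|w\|/s+C\tau^2\|w\|^2/s^3\qquad\text{for all }\|w\|\le R.$$
Since $|w_0/\tau-f^\circ|\le B\delta\omega^\gamma$, the same expansion gives $\mathcal L(w_0/\tau)\le\mathcal L(f^\circ)+Cs$ w.h.p.

On the sphere $\|w\|=R$ we therefore have $J(w)-J(w_0/\tau)\ge s^{2m+2}/4-Cs^{2m+1}>0$. By convexity, $\|\hat w\|<R\le\sigma^{-1/4}/\tau$. ∎

**Lemma 5.** *There is a constant $C_1\ge1$ with the following property. In cases (b) and (d), if $\tau>\sigma^{3/2}$ and $t>C_1\max(\sigma,\tau)$, then the prediction is correct w.h.p.*

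*Proof.* Here $\Lambda\ge1/\sigma$, so $\sum_iZ_i\le C\Lambda$ w.h.p. Every $x$ satisfies $t\le|x-x_0|+B|g(x)|$, so the denominators in (7) are at least $C_1/B$. Thus $J(\hat w)\le C+C\Lambda/C_1$.

Since $n\sigma^m\ge\Lambda$, for large $C_1$ the counting argument supplies the good points of Lemma 3(i) with $\ell=\sigma$. The sign of $g$ is constant on that cube. It remains to see that $\sigma^2\|\hat w\|$ is small. In case (b), Lemma 4 bounds it by $\sigma^{1/4}$. In case (d) we have $\varepsilon=\sigma^2$, so it is at most $(2J(\hat w)/\Lambda)^{1/2}\le C(\sigma+1/C_1)^{1/2}$. ∎

From now on $C_1$ is fixed, and other constants may depend on it.

**Lemma 6.** *Suppose that $t\ge\sigma$, that $\rho\le\sigma^{1+\alpha}$, and that $\sigma\rho\|\hat w\|\le C\sigma^{\alpha/2}$ w.h.p. Then the prediction is correct w.h.p.*

*Proof.* Let $s=\sigma^{-\theta_0}$, with $\theta_0$ small in terms of $m,\gamma,\alpha$. W.h.p. (8) holds, and by A3 every sample point with $|g|\ge\rho\sqrt s$ is clean.

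Suppose first that $t>\sigma s$. All points within $c\sigma s$ of $x_0$ then have label $\operatorname{sgn}g_0$. The vector $2B^2s\operatorname{sgn}(g_0)\phi(x_0)$ gives them margin at least $s$, and all other points have weight at most $e^{-cs^2}$. Hence $J(\hat w)\le C\rho^2s^2$, which is small. So $\|\hat w\|\le Cs$, and every sample point within $\sigma$ of $x_0$ is good. W.h.p. there is such a point, and then $\operatorname{sgn}(g_0)\hat w(x_0)\ge\frac12-Cs\sigma>0$.

Now let $\sigma\le t\le\sigma s$. Put $W=e^{-t^2/\sigma^2}\ge e^{-s^2}$, and define $\rho_W$ by
$$(\rho/\rho_W)^2=Wn\sigma^{m-1}\rho_W.$$
Let $\rho'$ be the point of $[\rho,\sigma^{1+\alpha}]$ nearest to $\rho_W$. We bound $J(w_0/\rho')$.

If $\omega>2s$ or $|g|>C\rho's^\gamma$, the point contributes at most $Ce^{-4s^2}/\rho'$. All such points together contribute at most $W$. By (6), w.h.p. at most $Cn(\sigma s)^{m-1}\rho's^\gamma$ points remain. Each has loss at most $Cs^\gamma$. Each has weight at most $CW$, because $|x-x_0|\ge t-C\rho's^\gamma$ and $t\rho's^\gamma\le\sigma^2$. With $p=2\gamma+m-1$, we obtain
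$$J(\hat w)\le C(\rho/\rho')^2+Cs^pWn\sigma^{m-1}\rho'.\tag{9}$$

If $\rho_W\ge\sigma^{1+\alpha}$, then (9) is at most $Cs^p(\rho/\rho')^2\le Cs^p$. So $\sigma^2\|\hat w\|\le Cs^p\sigma^{1-\alpha}$, which is small. Since $n\sigma^m\ge1/\sigma$, the counting argument and Lemma 3(i) with $\ell=c\sigma$ finish the proof.

Otherwise $\rho'=\max(\rho,\rho_W)$, and $J(\hat w)\le Cs^pWn\sigma^{m-1}\rho'$. Moreover $\sigma\rho'\|\hat w\|\le C\sigma^{\alpha/2}$. This is the hypothesis if $\rho'=\rho$, and it follows from (9) if $\rho'=\rho_W$. Apply Lemma 3(ii) with
$$\ell=c\sigma/s,\qquad\eta=C'\rho's^{p+m-1},\qquad r=B\sigma s.$$
The two conditions on $\|\hat w\|$ follow from (8) and the bound just proved. The cells lie within $C\sigma/s$ of $z$, so $K\ge cW$ on them. Each has mass at least $cC's^p\sigma^{m-1}\rho'$. For large $C'$, the counting argument supplies the good points w.h.p. Finally $|u_0|\le C\sigma^2s^2\le\ell$ and $10\eta\le|g_0|\le r$, so the conclusion applies to $x_0$. ∎

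**Lemma 7.** *If $\kappa\le\sigma^{1/2}$ and $t\le C_1\sigma$, the error probability is at most $C\exp(-(|g_0|/\rho)^\theta)$.*

*Proof.* Define $s$ by $s^{m+1}=c'\min(|g_0|/\rho,\sigma^{-1/2})$, where the constant $c'$ is chosen last. We may assume $s\ge1$. On the event (8), apply Lemma 3(ii) with $\ell=c\sigma/s$, $\eta=C'\rho s^m$ and $r=BC_1\sigma$.

On the cells $K\ge c$, and each cell has mass at least $cC'Vs$. For large $C'$, they all contain good points, except with probability $Ce^{-s}$. The quantities $\|\hat w\|\ell^\gamma$ and $\|\hat w\|r\eta\le Cs^{m+1}\kappa$ are small. Also $|u_0|\le\ell$ and $10\eta\le|g_0|\le r$. So the error probability is at most $C\exp(-s^\theta)$. To conclude, note that $\sigma^{-1/2}\ge c(|g_0|/\rho)^{1/(2\gamma)}$. ∎

Lemma 7 locates the boundary only to within the thickness of the noise. To do better, assume in Lemmas 8 and 9 that $\tau>\varepsilon$ and $t\le C_1\max(\sigma,\tau)$. For the hinge loss assume also that $\kappa\le\kappa_0$. This implies $\tau\le\kappa_0\sigma$ and $\sigma\tau\le\varepsilon$.

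If $\tau\ge\sigma$, let the *box* be $[-\sigma,\sigma]^m$ in the chart at $x_0$. Otherwise let it be $[-\sigma,\sigma]^{m-1}\times[-\tau,\tau]$ in the chart at $z$. Define a Hilbert norm on $\mathcal H$ by
$$\|h\|_*^2=(\text{mean of }h^2\text{ over the box})+\varepsilon^2\|h\|^2.$$
On the box, $h$ is within $C\varepsilon\|h\|$ of its Taylor polynomial at the origin. So, in coordinates scaled to the box, that polynomial has coefficients at most $C\|h\|_*$. This gives, for all $x\in\mathcal X$,
$$|h(x)|\le C\|h\|_*(1+\omega+|g|/\tau)^\gamma.\tag{10}$$
Outside the chart, (10) follows from $\omega\ge c/\sigma$ and $|h|\le B\|h\|_*/\varepsilon$. The term $|g|/\tau$ can be omitted there, and it can be omitted everywhere if $\tau\ge\sigma$.

If $\tau<\sigma$, the gradient in the chart is at most $C\|h\|_*/\tau$ at the origin and is $C\|h\|$-Lipschitz. Hence
$$\tau|\nabla h(u,v)|\le C\|h\|_*(1+\kappa+\kappa\omega).\tag{11}$$
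Integrating in $v$ from $(u,0)$, we get in all cases
$$|h(x)|\le C\|h\|_*\big[(1+\omega)^\gamma+(1+\kappa+\kappa\omega)|g|/\tau\big].\tag{12}$$

For a slope $a>0$, put $f^\circ=ag/\tau$, $w^*=aw_0/\tau$ and $e=w^*-f^\circ$. Then $|e|\le aB\delta\omega^\gamma$. Define
$$G(h)=V^{-1}\mathbb E[KyL'(yf^\circ)h],\qquad D(h)=V^{-1}\mathbb E\big[K\big(L(y(f^\circ+h))-L(yf^\circ)\big)\big]-G(h).$$
The functional $D$ is convex and has a nonnegative integrand. That the hinge risk draws its curvature from the two margin surfaces is known for linear SVMs [19].

**Lemma 8.** *There is $a\in[c,C]$ such that:*

*(i) $D(\pm e)\le C\delta^2$;*

*(ii) $D(h)+\varepsilon^2\|h\|^2\ge c\|h\|_*^2$ whenever $\|h\|_*\le c$;*

*(iii) $G=0$ for the logistic loss, and $|G(h)|\le C\big(\delta+\kappa\min(1,|g_0|/\tau)\big)\|h\|_*$ for the hinge loss.*

*Proof.* For the logistic loss take $a=1$. The model is well specified, so $G=0$. Since $L''\le|L'|$, we have $D(\pm e)\le C\delta^2\mathbb EZ/V$, which gives (i). On the box, $f^\circ$ and $h$ are bounded and $KL''\ge c$, which gives (ii).

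For the hinge loss, put $A=D_u\Psi_z(0)$, $\nu=\partial_v\Psi_z(0)$ and $\beta=|\nu|\tau/\sigma\le C\kappa$. The function $\psi(s)=\mathbb E[yL'(yas)\mid g=\tau s]$ is odd, and
$$\psi(s)=1-F(s)-F(s)\mathbf 1\{s<1/a\}\qquad(s>0).$$
Choose $a$ so that
$$\int_0^\infty s\,\psi(s)e^{-\beta^2s^2}\,ds=0.\tag{13}$$
The term $1-F$ contributes a number in $[c,C]$. The subtracted term increases continuously with $1/a$, and lies between $c\min(a^{-2},\beta^{-2})$ and $a^{-2}$. So for small $\kappa_0$ there is a solution $a\in[c,C]$, and then $|\psi(s)|\le Ce^{-|s|}$.

*(i)* The integrand of $D(\pm e)$ is at most $K|e|\mathbf 1\{|1-yf^\circ|\le|e|\}$. Apply (6) with $v=\pm\tau/a$ on each shell $i\le\omega<i+1$, and sum.

*(ii)* Fix $u\in[-\sigma,\sigma]^{m-1}$ and put $h_\pm=h(u,\pm\tau/a)$. By (10) and (11), $|h_\pm|\le1$, and $|\partial_vh|\le a/\tau$ for $|v|\le2\tau/a$. Consider the $v$ for which $av/\tau-1$ has the sign opposite to $h_+$ and modulus at most $|h_+|/4$. They form an interval of length $\tau|h_+|/(4a)$.

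On this interval $|h-h_+|\le|h_+|/4$. So $f^\circ$ and $f^\circ+h$ lie on opposite sides of 1, and $|f^\circ+h-1|\ge|h_+|/2$. When $y=1$, which has probability at least $\frac12$, the integrand of $D(h)$ is therefore at least $c|h_+|$. The same argument applies at $-\tau/a$ with $y=-1$. Thus $D(h)$ is at least $c$ times the mean over $u$ of $h_+^2+h_-^2$. On the box, $h(u,\cdot)$ is within $C\tau^2\|h\|\le C\varepsilon\|h\|$ of the affine interpolant of $h_\pm$. This proves (ii).

*(iii)* Put $\varrho=|(u,v)|/\sigma$. Since $t\le C\sigma$,
$$\Psi_z(u,v)-x_0=Au+(v-g_0)\nu+O(\sigma^2(1+\varrho)^2).$$
The first two terms are orthogonal. Their squared length divided by $\sigma^2$ differs from $\omega^2$ by $O(\sigma(1+\varrho)^3)$, and both quantities are at least $c\varrho^2-C$. As $p_z$ is Lipschitz,
$$Kp_z=p_z(0)\,e^{-|Au|^2/\sigma^2}e^{-|\nu|^2(v-g_0)^2/\sigma^2}+O(\sigma e^{-c\varrho^2}).\tag{14}$$
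By (10), the error term and the region outside the chart contribute at most $C\sigma\|h\|_*$ to $G(h)$.

Write $s=v/\tau$ and $s_0=g_0/\tau$. Replacing $e^{-\beta^2(s-s_0)^2}$ by $e^{-\beta^2(s^2+s_0^2)}$ changes it by at most $2\beta^2|ss_0|$. This costs $C\beta^2|s_0|\,\|h\|_*$, and $\beta^2|s_0|\le C\kappa\min(1,|s_0|)$ because $\beta|s_0|\le C$.

The remaining weight is even in $v$ and $\psi$ is odd, so only the odd part of $h$ matters. Expand the $C^3$ function $h\circ\Phi_z$ to second order at $T_z(u,0)$, using $T_z(u,\pm v)=T_z(u,0)\pm v\partial_vT_z(u,0)+O(v^2)$. The quadratic terms cancel up to third order, so
$$\tfrac12\big(h(u,v)-h(u,-v)\big)=v\,\partial_vh(u,0)+O\big(|\nabla h(u,0)|v^2+\|h\||v|^3\big).$$
By (13), the linear term integrates to zero for each $u$, apart from the exponentially small tail $|s|>1/(B\tau)$. By (11), that tail and the remainder contribute at most $C(\tau+\tau^3/\varepsilon)\|h\|_*\le C\sigma\|h\|_*$. Finally, $\sigma=\kappa\delta\le\delta$. ∎

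**Lemma 9.** *If $\kappa_0$ is small enough, the error probability is at most*
$$C\exp\big(-\min(|g_0|/\varepsilon,\ \tau/\varepsilon,\ \sigma^{-1/2})^\theta\big).$$

*Proof.* Let $r=c'\min(1,|g_0|/\tau)$, with $c'$ small. For the logistic loss, replace $r$ by $\min(r,\delta\sigma^{-1/2})$. It suffices to prove the bound $C\exp(-(r/\delta)^\theta)$, so we may assume that $r/\delta$ is large.

The number $\kappa r$ is small, and $\sigma/\tau\le(\kappa r)^{-C}$. Indeed, $\kappa r\le\sigma^\alpha$ in cases (b) and (c), while $\sigma/\tau=1/\kappa$ in case (d). It follows that for $\|h\|_*\le r$,
$$|h(x)|\le a|g(x)|/(2\tau)+C(1+\omega)^C.$$
If $\kappa r\omega\le c$, this is immediate from (12). Otherwise combine (12) with $|g|/\tau\le C(1+\sigma/\tau)(1+\omega)\le C(1+\omega)^C$.

By (3), we thus have $|L'(y(w^*+h)(x))|\le M$ on this ball, for a large constant $q$. So the weighted loss is a $KM$-Lipschitz function of $h(x)$. By (10), the functional $h\mapsto KMh(x)$ has norm at most $CZ$ with respect to $\|\cdot\|_*$. Apply Lemma 2 with $s=c''r/\delta$. Except with probability $C\exp(-(r/\delta)^\theta)$, the quantity $\Lambda^{-1}(J(w^*+h)-J(w^*))$ is within $Cc''r^2$ of its mean, uniformly on the ball.

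That mean equals
$$\varepsilon^2\langle w^*,h\rangle+\tfrac12\varepsilon^2\|h\|^2+G(h)+D(e+h)-D(e).$$
We have $\varepsilon^2|\langle w^*,h\rangle|\le C\delta r$. By convexity, $D(e+h)\ge2D(h/2)-D(-e)$. By Lemma 8, on the sphere $\|h\|_*=r$ the mean is therefore at least
$$cr^2-C\delta r-C\delta^2-C\kappa_0r^2/c'\ \ge\ cr^2/2.$$
For small $c''$ it follows that $J(w^*+h)>J(w^*)$ on the sphere. By convexity, $\|\hat w-w^*\|_*<r$.

Finally $w^*(x_0)=ag_0/\tau$, and (12) gives
$$|\hat w(x_0)-ag_0/\tau|\le Cr+C(r+\kappa r)|g_0|/\tau<a|g_0|/\tau.\qquad∎$$

**Lemma 10.** *In case (d) with $\tau>\kappa_0\sigma$ and $\lambda=2B^2$, the bound (4) holds.*

*Proof.* The vector $(\lambda n)^{-1}\sum_iK_iy_i\phi(x_i)$ takes values in $[-\frac12,\frac12]$, where the hinge loss is linear. So it is stationary for (2) and equals $\hat w$. The prediction is thus the sign of $\sum_iK_iy_ik(x_i)$, where $k(x)=\langle\phi(x),\phi(x_0)\rangle$ is Lipschitz and $k(x_0)\ge c$.

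By symmetry assume $g_0>0$. We may also assume $g_0\ge C'\varepsilon$ for a large constant $C'$. The function $\vartheta=2F-1$ is odd, and $\vartheta(s)$ is of order $\min(1,s)$ for $s>0$. We claim that
$$\mathbb E[Kk\,\vartheta(g/\tau)]\ge c\sigma^m\min(1,g_0/\tau).$$

Suppose $g_0\ge C_2\sigma$. On the ball of radius $cg_0$ around $x_0$, we have $g\ge g_0/2$ and $k\ge c$. This ball contributes at least the claimed amount. Everywhere $|\vartheta(g/\tau)|\le C(1+\omega)\min(1,g_0/\tau)$. So the rest contributes at most $Ce^{-cC_2^2}\sigma^m\min(1,g_0/\tau)$ in modulus, and we fix $C_2$ large.

Suppose $g_0<C_2\sigma$. Use (14), and replace $k$ by $k(x_0)$. The errors contribute $O(\sigma^{m+2}/\tau)$. The main term is at least
$$c\sigma^{m-1}\int_0^{1/B}\vartheta(v/\tau)\Big(e^{-|\nu|^2(v-g_0)^2/\sigma^2}-e^{-|\nu|^2(v+g_0)^2/\sigma^2}\Big)dv.$$
The integrand is nonnegative, and it is at least $cg_0/\tau$ on $[\sigma,2\sigma]$. Since $g_0\ge C'\sigma^2$, the claim follows.

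The summands are bounded and have variance at most $C\sigma^m$. Bernstein's inequality and (5) bound the error probability by $\exp(-c\min(\tau,g_0)^2/\varepsilon^2)$. This gives (4), because $\tau/\varepsilon\ge\kappa_0/\sigma$. ∎

**Proof of Theorem 1.** By Lemma 10, we may assume $\kappa\le\kappa_0$ whenever $L$ is the hinge loss.

Let $t>C_1\max(\sigma,\tau)$. If $\kappa\le\sigma^\alpha$, then $\rho\le\sigma^{1+\alpha}$, and (8) with $s=\sigma^{-\alpha}$ gives the remaining hypothesis of Lemma 6. This covers cases (a) and (c). Now let $\kappa>\sigma^{1/2}$ in case (b) or (d). If $\tau>\sigma^{3/2}$, which is automatic in case (d), use Lemma 5. Otherwise use Lemmas 4 and 6.

Let $t\le C_1\max(\sigma,\tau)$. If $\tau\le\varepsilon$, Lemma 7 gives (4). If $\tau/\varepsilon\ge\sigma^{-1/2}$, Lemma 9 gives (4). In between, both lemmas apply. For $|g_0|\ge\varepsilon$, one of $|g_0|/\tau$ and $\min(|g_0|,\tau)/\varepsilon$ is at least $(|g_0|/\varepsilon)^{1/2}$. So the better of the two bounds gives (4).

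For the risk bounds, integrate (4) using $\mu\{|g|\le s\}\le Cs$. For the excess risk when $\tau>\varepsilon$, use also $|\mathbb E[y\mid x]|\le C|g(x)|/\tau$. ∎

## 4 Lower Bounds for All Classifiers and for Voting Rules

Let $\mathcal X_*\subset\mathbb R^{m+1}$ be the cylinder $S^{m-1}\times[-1,1]$, closed off by two smooth caps. Let $v$ denote the last coordinate. In this section $B$ is large in terms of $m$ and $\gamma$.

**Theorem 11.** *Let $\tau\in[0,1]$. For every learning rule $\hat f$ and every $n$, there is a distribution on $\mathcal X_*$ that satisfies A0, A1, A3 and A4, with uniform marginal and logistic $\xi$, such that*
$$\mathbb E\,\mu\{\hat f\ne\operatorname{sgn}g\}\ge c\varepsilon_n,\qquad\mathbb E[\text{excess 0-1 risk of }\hat f]\ge c\varepsilon_n^2/\max(\tau,\varepsilon_n).$$

**Discussion of Theorem 11.** Both risk bounds of Theorem 1 are optimal up to constants, in each of its four cases. At $\gamma=2$, not knowing the noise law costs only a constant factor.

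Call a rule *radial* if its prediction at $x_0$ depends only on $x_0$ and the pairs $(|x_i-x_0|,y_i)$. This includes kNN with any weights, radial kernel rules of any order, and any choice of $k$ or of the bandwidth made from these pairs.

**Theorem 12.** *Let $m\ge3$, let $n$ be large, and let $0\le\tau\le n^{-1/(m+2)}$. There are two distributions on $\mathcal X_*$ that satisfy A0, A1, A3 and A4, with $g$ affine, such that every radial rule has*
$$\mathbb E\,\mu\{\hat f\ne\operatorname{sgn}g\}\ge cn^{-2/(m+2)}$$
*on at least one of them.*

**Discussion of Theorem 12.** In this range of $\tau$, the rate of LLSVMs is
$$\max\Big\{n^{-2/(m+1)},\ \ n^{-2/(m+2)}\big(\tau n^{1/(m+2)}\big)^{2/(m+3)}\Big\}.$$
This is of smaller order than $n^{-2/(m+2)}$ as soon as $\tau n^{1/(m+2)}\to0$. Conversely, the proof of Lemma 10 does not use the vectors $w_z$. It therefore applies to $\phi\equiv1$, which is the Gaussian kernel rule. So at $\gamma=2$, a vote is already minimax when $\tau\ge n^{-1/(m+2)}$. The margin pays precisely when the noisy layer is thinner than the window.

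## 5 Proofs of Theorems 11, 12

We use the methods of Assouad and Le Cam [20, Chapter 2], in the following form. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. If $H^2(P,P')\le1/(4n)$, then the two error probabilities of any test based on $n$ observations sum to at least $\frac12$.

**Proof of Theorem 11.** Choose at least $c\sigma^{-(m-1)}$ points $z_j$ on $\{v=0\}$ that are $2\sigma$-separated. Let $\chi$ be smooth, with values in $[0,1]$, supported in the unit ball and equal to 1 on the ball of radius $\frac12$. For signs $\iota_j$ and a small constant $c'$, put
$$g(x)=v+c'\varepsilon\sum_j\iota_j\chi\big((x-z_j)/\sigma\big).$$
The perturbation has $C^\gamma$ norm $O(c')$, so the assumptions hold uniformly in the signs.

Flip one sign. The conditional probability of $y=1$ changes by at most $F((v+c'\varepsilon)/\tau)-F((v-c'\varepsilon)/\tau)$, whose integral in $v$ is $2c'\varepsilon$. Hence $H^2\le Cc'\sigma^{m-1}\varepsilon$, which equals $Cc'/n$ when $\tau\le\varepsilon$. When $\tau>\varepsilon$, the conditional Kullback–Leibler divergence is at most $Cc'^2\delta^2e^{-|v|/\tau}$. Then $H^2\le Cc'^2\delta^2V=Cc'^2/n$. In both cases $H^2\le1/(4n)$ for small $c'$.

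On $A_j=\{|x-z_j|\le\sigma/2,\ |v|\le c'\varepsilon/2\}$ the Bayes label is $\iota_j$, and $|\mathbb E[y\mid x]|\ge c\delta$. The prediction at $x\in A_j$ is a test of $\iota_j$. Under uniformly random signs it is therefore wrong with probability at least $\frac14$. The sets $A_j$ have total mass at least $c\varepsilon$. So for some choice of signs, the expected misclassified mass within them is at least $c\varepsilon$. Both bounds follow. ∎

**Proof of Theorem 12.** Put $r=2n^{-1/(m+2)}$ and $t=c'r^2$, and let $\xi$ be uniform on $[-1,1]$. Under $P_0$, the marginal is uniform and $g=v$. Under $P_1$, we take $g=v+t$ and hide the shift by changing the density.

The function $b_0(v)=F((v+t)/\tau)-F(v/\tau)$ is nonnegative, has integral $t$, and is supported in $[-r,r]$. At $\tau=0$ it is the indicator of $[-t,0]$. Choose functions $b_\pm$, supported in $\pm[r,2r]$, with the same moments as $b_0$ up to order $2m$. By rescaling fixed smooth functions dual to the monomials, we can arrange that $|b_\pm|\le Ct/r$ and $|b_\pm'|\le Ct/r^2$.

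Give $P_1$ the marginal density $1+b_--b_+$ with respect to the uniform measure. It integrates to 1, is bounded below, and is Lipschitz with constant $Cc'$. The joint densities of $(v,y)$ under the two laws differ by a constant multiple of $b_0-b_+$ for $y=1$, and of $b_--b_0$ for $y=-1$. Call these differences $\zeta_y$. Each is supported in $[-2r,2r]$, has $L^1$ norm at most $Ct$, and annihilates polynomials of degree at most $2m$.

Fix $x_0$ with last coordinate $v_0\in(-t,0)$. Its Bayes label differs under $P_0$ and $P_1$. On the cylinder, $S=|x-x_0|^2$ is $(v-v_0)^2$ plus an independent squared chord length. The latter has density $f(s)\propto(s(4-s))^k$ on $(0,4)$, where $k=(m-3)/2\ge0$. So the densities of $(S,y)$ differ by
$$\Delta_y(S)=\int f\big(S-(v-v_0)^2\big)\zeta_y(v)\,dv,$$
and $(v-v_0)^2\le9r^2$ in this integral. Put $\bar S=\min(S,|S-4|)$. Then
$$|\Delta_y(S)|\le\begin{cases}CtS^k,&S\le18r^2,\\ Ctr^{2k},&|S-4|\le18r^2,\\ Ctr^{2m}\bar S^{\,k-m},&\bar S>18r^2.\end{cases}$$
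The last bound follows by Taylor expansion of $f$ at $S$, since $\zeta_y$ annihilates the Taylor polynomial. Moreover, $\Delta_y$ vanishes for $S>4+9r^2$.

Under $P_0$, the density of $(S,y)$ is at least $cS^{k+1/2}$ on $[4t^2,4+9r^2]$. For $S\le1$, this comes from the points with $0<yv<\sqrt S/4$. For $S>1$, it comes from those with $\frac12\le yv\le\frac34$. Therefore the two laws of $(S,y)$ satisfy
$$H^2\le\sum_y\Big(\int_0^{4t^2}|\Delta_y|\,dS+C\int_{4t^2}^{4+9r^2}\frac{\Delta_y^2}{S^{k+1/2}}\,dS\Big)\le Ct^m+Ct^2r^{m-2}\le\frac{Cc'^2}n.$$
For small $c'$, the error probabilities of a radial rule at $x_0$ under $P_0$ and $P_1$ sum to at least $\frac12$. The two marginals agree on the strip $-t<v<0$, which has mass at least $ct$. Integrating over the strip completes the proof. ∎

## 6 Discussion and Open Problems

Problem (2) is an optimal way to learn a smooth boundary, and the thickness of the noise decides when it improves on a vote. Several questions remain.

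For the hinge loss with $\gamma>2$, we have not proved optimality when $\tau$ is of order $n^{-(\gamma-1)/(\gamma+m)}$ or larger. There we rely on a loss matched to the noise.

Our values of $\sigma$ and $\lambda$ depend on $m,\gamma,\tau$. A choice made from the data at each test point would be useful.

Lemmas 6 and 8 use the Gaussian shape of the smoothing kernel. We do not know whether the finite tailed kernels of [1] give the same rates.

Finally, we have proved no lower bound for global SVMs. It would be interesting to know whether heterogeneous data separates them from LSVMs.
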